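\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{Cooperative linear Cournot games with unequal costs:\\ the core under uniform beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a cooperative Cournot game with linear demand and arbitrary constant marginal costs, in which a deviating coalition regards all partitions of the outsiders as equally likely. Call a firm viable if it earns a positive profit when it faces only the firms ranked ahead of it by cost, partitioned at random. We construct an explicit core allocation for every market with at least eleven, or at most two, viable firms. Every other number of viable firms admits an empty core, however large the market is. In all markets of this class a subsidy of $7.73\%$ of the monopoly profit makes full cooperation stable, and five identical firms are the worst case.
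\end{abstract}

\noindent{\small\emph{Keywords}: Cournot market; asymmetric costs; core; probabilistic beliefs; cost of stability}

\section{Introduction}

A cartel must divide its profit so that no group of members prefers to leave. The divisions with this property form the core. If the firms are identical, one only has to test the equal split. If their costs differ there is no obvious candidate, and the worth of a departing group depends on which outsiders join forces as well as on how many coalitions they form.

Each conjecture about the outsiders gives its own core. Zhao (1999) proved the non-emptiness of the $\alpha$ and $\beta$ cores of oligopolies. The $\gamma$ core (Chander and Tulkens 1997), under which the outsiders stay separate, was studied for identical firms by Rajan (1989) and for asymmetric ones by Lardon (2012) and Stamatopoulos (2018). Abe (2019) and Chan (2024) examined how cost differences affect cartel stability under deterministic conjectures.

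Lekeas and Stamatopoulos (2011) proposed a more demanding test, in which a deviating coalition gives the same probability to every partition of the outsiders. Their main result is that, with linear demand and $n$ identical firms, the core is non-empty for $n\ge 11$ and empty for $3\le n\le 10$. Lekeas and Stamatopoulos (2014) considered logit beliefs and some non-linear demand functions. Stamatopoulos (2019) treated aggregative games, and Lekeas and Stamatopoulos (2026) games in partition function form. All four papers assume symmetric players, and the first two name more general costs as a topic for further work.

Here we remove symmetry from the 2011 result. We keep linear demand and uniform beliefs, and let the constant marginal costs be arbitrary. A large number of firms is then no longer enough: for every $n\ge3$ some cost vector gives an empty core. The relevant count is the number $\kappa$ of \emph{viable} firms. These are the firms that earn a positive profit against a random partition of the firms ranked ahead of them by cost.

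We prove that among all markets with $\kappa$ viable firms, the one that consists of $\kappa$ identical firms needs the largest subsidy, relative to monopoly profit, to make cooperation stable. In particular the core is non-empty whenever $\kappa\ge11$. This holds, for example, if eleven firms produce in the ordinary Cournot equilibrium. With equal costs $\kappa=n$, so the earlier result is a special case. The proof writes the cost vector as a mixture of vectors with at most two cost levels and gives an allocation for each of them. It uses finitely many values of explicit rational expressions, which are listed in the Appendix.

Section 2 describes the model, section 3 contains the results and section 4 concludes.

\section{Model}

The set of firms is $N=\{1,\dots,n\}$. They sell a homogeneous product at the price $P=a-Q$, where $Q$ is total output.\footnote{As in the profit functions of Lekeas and Stamatopoulos (2011), the price is not truncated at zero when best replies are computed. All equilibrium prices are positive.} Firm $i$ has constant marginal cost $c_i$, with $0\le c_1\le\dots\le c_n<a$. Put $b_i=a-c_i$ and $b=(b_1,\dots,b_n)$. A coalition $K$ produces at its lowest cost, so we put $b_K=\max_{i\in K}b_i$. We write $y^+=\max\{y,0\}$ and $x(S)=\sum_{i\in S}x_i$.

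Let a non-empty coalition $S$ deviate, and let $M=N\setminus S$ have $m$ members. The number of partitions of $M$ into $j$ blocks is the Stirling number $\stir{m}{j}$, and the total number is the Bell number $B_m$. Coalition $S$ gives probability $1/B_m$ to each partition $\pi$ and chooses one quantity $q\ge0$ to maximize its expected profit. Simultaneously the blocks of $\pi$, which know $\pi$, choose non-negative quantities to maximize their own profits.

Each profit is strictly concave in own output. By the first-order conditions of the outsiders, total output under $\pi$ is the unique solution $Q_\pi(q)$ of
\begin{equation}\label{Qpi}
Q=q+\sum_{K\in\pi}(b_K-Q)^+ .
\end{equation}
It is continuous and non-decreasing in $q$. The first-order condition of $S$ is
\begin{equation}\label{foc}
q=\big(b_S-\E\,Q_\pi(q)\big)^+ .
\end{equation}
This equation has a unique solution $q(b_S,M)$, which is positive if and only if $b_S>\E\,Q_\pi(0)$. The worth of $S$ is its expected profit,
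\begin{equation}\label{worth}
v(S)=q(b_S,N\setminus S)^2 .
\end{equation}
In particular $v(N)=b_1^2/4$. We set $v(\emptyset)=0$. The core of $(N,v)$ is the set of vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$.

Firm $k$ is \emph{viable} if $q(b_k,\{1,\dots,k-1\})>0$, or equivalently if $v(\{k,\dots,n\})>0$. Firm 1 is always viable. We denote the number of viable firms by $\kappa$.

Some further notation will be needed. Let $|\pi|$ be the number of blocks of $\pi$, and define
\[
T_m=\sum_{j=0}^m\frac{1}{j+1}\stir{m}{j},\qquad W_m=\frac{B_m}{T_m},\qquad \sigma_n=\frac{n}{(W_{n-1}+1)^2}.
\]
Thus $1/W_m=\E[1/(|\pi|+1)]$ is the probabilistic harmonic number of Lekeas and Stamatopoulos (2011). If $b_S=1$ and $b_i=1$ for all outsiders, then $Q_\pi(q)=(q+|\pi|)/(|\pi|+1)$ and we obtain their formula
\begin{equation}\label{sym}
v(S)=\frac{1}{(W_m+1)^2}.
\end{equation}

With unequal costs we must record which outsiders are the cheapest members of their blocks. For $0\le l<m$ let $\Pi_{m,l}$ be the set of partitions of $\{1,\dots,m\}$ in which $l+1$ is the smallest element of its block. Put
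\[
\delta_m(l)=\frac1{T_m}\sum_{\pi\in\Pi_{m,l}}\frac1{|\pi|+1},\qquad
w_m(k)=1+\sum_{l=0}^{k-1}\delta_m(l)\quad(0\le k\le m).
\]
Then $w_m(0)=1$ and $w_m(1)=2$. Since each $\pi$ belongs to exactly $|\pi|$ of the sets $\Pi_{m,l}$, we also have $w_m(m)=W_m$.

\section{Properties of the game}

We first show that more competition lowers the worth of a coalition. Call a distribution over partitions \emph{count-based} if the probability of $\pi$ depends only on $|\pi|$. We say that one such distribution \emph{dominates} another if it makes $|\pi|$ larger in the sense of first-order stochastic dominance.

\begin{lemma}\label{mono}
(i) The solution of (\ref{foc}) does not increase when a count-based distribution is replaced by one that dominates it.

(ii) Under uniform beliefs, $q(b_S,M)$ is non-decreasing in $b_S$. When a firm is added to $M$, this quantity does not increase, and $|\pi|$ increases stochastically.
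\end{lemma}

\begin{proof}
(i) List $M$ in order of decreasing $b_i$, and let $J_t$ be the number of blocks that meet the first $t$ firms. Consider a count-based distribution. Conditionally on $J_{t+1},\dots,J_m$, the partition induced on the first $t+1$ firms is uniform among those with $J_{t+1}$ blocks, because all of them have equally many extensions with the given counts. Hence $J_m,J_{m-1},\dots,J_1$ is a Markov chain. From $J_{t+1}=j$ it moves to $j-1$ with probability $\stir{t}{j-1}/\stir{t+1}{j}$, and otherwise it stays at $j$. Only the law of its initial state $J_m=|\pi|$ depends on the distribution.

Start the chains of the two distributions in ordered states. Run them independently until they meet, and together afterwards. Their steps are $0$ or $-1$, so they remain ordered. Now
\[
\sum_{K\in\pi}(b_K-Q)^+=\int_Q^\infty\#\{K\in\pi:b_K>y\}\,dy ,
\]
and for each $y$ the integrand is either zero or a fixed one of the $J_t$. By (\ref{Qpi}), $\E\,Q_\pi(q)$ is weakly larger under the dominating distribution, for every $q$. The claim follows from (\ref{foc}).

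(ii) Monotonicity in $b_S$ is clear from (\ref{foc}). Let $\pi$ be a uniform partition of $M\cup\{i\}$ and let $\pi'$ be its restriction to $M$. Then $Q_\pi(q)\ge Q_{\pi'}(q)$ and $|\pi|\ge|\pi'|$. The probability of $\pi'$ is $(|\pi'|+1)/B_{m+1}$. This distribution is count-based, and it dominates the uniform one because the likelihood ratio increases with $|\pi'|$. Now apply (i).
\end{proof}

It follows that the viable firms are $1,\dots,\kappa$. Next we bound the output of a coalition by a linear function of $b$. If the outsiders of $S$ are $i_1<\dots<i_m$, define
\[
L_S(b)=\frac{1}{W_m+1}\Big(W_m\,b_{\min S}-\sum_{t=1}^m\delta_m(t-1)\,b_{i_t}\Big).
\]

\begin{lemma}\label{linear}
For every non-empty $S$ we have $\sqrt{v(S)}\le L_S(b)^+$.
\end{lemma}

\begin{proof}
Dropping the positive parts in (\ref{Qpi}) gives $(|\pi|+1)Q_\pi(q)\ge q+\sum_{K\in\pi}b_K$. Hence
\[
\E\,Q_\pi(q)\ge\frac1{W_m}\Big(q+\sum_{t=1}^m\delta_m(t-1)\,b_{i_t}\Big).
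\]
If $q>0$, substituting this in (\ref{foc}) gives $q\le L_S(b)$.
\end{proof}

To estimate the coefficients of $L_S$, put $R_m=B_m/B_{m-1}$. The sequence $B_m$ is log-convex and $B_m/m!$ is log-concave (Asai, Kubo and Kuo 2000, Theorem 1). In other words,
\begin{equation}\label{bell}
R_m \text{ is non-decreasing and } R_m/m \text{ is non-increasing.}
\end{equation}

\begin{lemma}\label{coef}
(i) $w_m(k)$ is non-decreasing in $m$, and $W_k\le w_m(k)\le\min\{W_m,k+1\}$.

(ii) For $m\ge2$, \ $R_{m-1}\le T_m/T_{m-1}\le R_m\le W_m\le R_{m+1}$.

(iii) For $m\ge2$, \ $\delta_m(l)\ge(1-1/R_{m-1})^l$ and $\delta_m(m-1)\le 1/R_{m-1}$.

(iv) For $2\le k\le m\le m'$,
\[
w_{m'}(k)-w_m(k)\le\frac{m'-m+1}{m'}\,\big(k+1-w_m(k)\big).
\]

(v) For $m\ge2$, \ $(R_m+\frac12)\log R_m\ge m-1$.
\end{lemma}

\begin{proof}
We use a weighted version of the urn construction of Stam (1983). Let $p_u=\int_0^1e^{-y}y^u/u!\,dy$. The factorial moments of the Poisson distribution give
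\[
\sum_{u\ge0}p_u\,u(u-1)\cdots(u-j+1)=\int_0^1y^j\,dy=\frac1{j+1},
\]
and therefore $\sum_up_uu^m=T_m$. For $m\ge1$ let $U_m$ take the value $u\ge1$ with probability $p_uu^m/T_m$. Throw $m$ balls independently and uniformly into $U_m$ urns. By the last display, the resulting partition is $\pi$ with probability $1/((|\pi|+1)T_m)$. So $\delta_m(l)$ is the probability that ball $l+1$ lands in an empty urn:
\begin{equation}\label{delta}
\delta_m(l)=\E\big[(1-1/U_m)^l\big]=\sum_{t=0}^l(-1)^t\binom lt\frac{T_{m-t}}{T_m}.
\end{equation}
The likelihood ratio of $U_{m+1}$ to $U_m$ is increasing, so $U_m$ increases stochastically with $m$.

(i) By (\ref{delta}), $\delta_m(l)$ lies in $[0,1]$ and is non-decreasing in $m$. The claims follow.

(ii) Let $J$ be the number of blocks of a uniform partition of $m-1$ elements. Inserting one more element in all possible ways gives
\[
\frac{T_m}{B_{m-1}}=\E\Big[\frac J{J+1}+\frac1{J+2}\Big]=1-\E\,\frac1{(J+1)(J+2)} .
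\]
This is at most 1, and it is non-decreasing in $m\ge1$ by Lemma \ref{mono}(ii). These two facts give $R_m\le W_m$ and $R_{m-1}\le T_m/T_{m-1}$. The inequality $T_m/T_{m-1}\le R_m$ restates $W_{m-1}\le W_m$. Finally, Jensen's inequality gives $W_m\le\E(|\pi|+1)=R_{m+1}$ for a uniform partition $\pi$ of $m$ elements.

(iii) We have $\E(1/U_m)=T_{m-1}/T_m\le1/R_{m-1}$, so the first claim follows from (\ref{delta}) and Jensen's inequality. The partitions in $\Pi_{m,m-1}$ are those in which $\{m\}$ is a block. Hence $T_m\delta_m(m-1)\le T_{m-1}$, which gives the second claim.

(iv) Put $\varphi_m=k+1-w_m(k)$. Then $\varphi_m=\E\,\psi(U_m)$, where $\psi(u)=\sum_{l<k}(1-(1-1/u)^l)$. The function $u\psi(u)=\sum_{l<k}\sum_{t<l}(1-1/u)^t$ is non-decreasing. So $\varphi_mT_m/T_{m-1}=\E[U_{m-1}\psi(U_{m-1})]$ is non-decreasing in $m$. By (ii) and (\ref{bell}),
\[
\varphi_{m'}\ge\frac{R_{m-1}}{R_{m'}}\,\varphi_m\ge\frac{m-1}{m'}\,\varphi_m ,
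\]
which is the claim.

(v) Dobinski's formula states that $B_m=e^{-1}\sum_{u\ge0}u^m/u!$. Let $V$ take the value $u\ge1$ with probability $u^{m-1}/(e\,u!\,B_{m-1})$, so that $\E V=R_m$. The formula can also be written as $B_m=e^{-1}\sum_{u\ge0}(u+1)^{m-1}/u!$. With Jensen's inequality this gives
\[
R_m\ge\E\big[(1+1/V)^{m-1}\big]\ge(1+1/R_m)^{m-1}.
\]
Take logarithms and use $\log(1+1/R)\ge1/(R+\frac12)$.
\end{proof}

The main threat to cooperation will come from a single low-cost firm. Its worth will be bounded by means of
\[
H(m,k)=\frac{w_m(k)\,(W_m+1)}{W_m+\delta_m(k-1)},\qquad F(m,k)=\frac{k}{H(m,k)^2}\qquad(2\le k\le m).
\]

\begin{lemma}\label{single}
Let $2\le k\le m$. If $m\ge10$, then $F(m,k)\le0.24$. If $m\le9$, then
\[
F(m,k)\le\sigma_{m+1}-0.01\qquad\text{and}\qquad F(m,k)\le0.24+\frac{0.01\,k}{m+2-k}.
\]
\end{lemma}

\begin{proof}
For $m\le10$ the claims can be read from Tables \ref{tabW} and \ref{tabF}. Let $m\ge11$. We must show that $0.24\,H(m,k)^2\ge k$. For $\rho\ge5$ define
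\[
G(\rho,k)=\frac{2+(\rho-1)z}{1-z/(\rho+2.1)},\qquad\text{where } y=1-\frac1\rho,\quad z=1-y^{k-1}.
\]
The numerator equals $1+\sum_{l=0}^{k-1}y^l$.

\step{Step 1: $H(m,k)\ge G(R_{m-1},k)$.} Let $\rho=R_{m-1}$. By Lemma \ref{coef}(ii) and (\ref{bell}),
\[
W_m\le R_{m+1}\le\rho+\frac{2\rho}{m-1}\le\rho+\frac{2R_{10}}{10}<\rho+1.1 .
\]
Write $H(m,k)=(W_m+1)(w_m(k-1)+\delta)/(W_m+\delta)$ with $\delta=\delta_m(k-1)$. This is non-decreasing in $\delta$, since $w_m(k-1)\le W_m$. Apply Lemma \ref{coef}(iii), first to $\delta$ and then to $w_m(k-1)$. We obtain
\[
H(m,k)\ge\frac{1+\sum_{l=0}^{k-1}y^l}{1-z/(W_m+1)}\ge G(\rho,k).
\]

\step{Step 2: $G$ is non-decreasing in $k$ and in $\rho$.} The first claim is clear. For the second, let $p=1/\rho$ and
\[
C=\sum_{l=1}^{k-1}y^{l-1}\ge1,\qquad A=\sum_{l=1}^{k-1}l\,y^{l-1}.
\]
Then $z=pC$, and $C^2\le\sum_{l=1}^{k-1}(2l-1)y^{l-1}=2A-C$. The numerator of $G$ is $2+yC$, and its logarithmic derivative in $p$ is
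\[
-\frac{A}{2+yC}\le-\frac{C(C+1)}{2(C+2)}\le-\frac C3 .
\]
The denominator is $1-Z$, where $Z=z\cdot p/(1+2.1p)$. Both factors of $Z$ are concave in $p$ and vanish at $p=0$, so $dZ/dp\le2Z/p$. The logarithmic derivative of $1/(1-Z)$ is therefore at most $2C/(\rho+2.1-z)\le C/3$. Thus $G$ is non-increasing in $p$.

\step{Step 3: $k\le25$.} Steps 1 and 2 and Table \ref{tabG} settle every pair $(m,k)$ except those with $m=k\in\{11,12,13\}$. For these, Lemma \ref{coef}(iii) gives $\delta_m(m-1)<0.2$, so $H(m,m)\ge W_m(W_m+1)/(W_m+0.2)$. By Table \ref{tabW}, $0.24\,H(m,m)^2$ then exceeds $11.04$, $12.2$ and $13.4$ respectively.

\step{Step 4: $k\ge26$.} Let $t=\sqrt{k/0.24}>10.4$ and $r=t-\frac12$. The function $0.24t-2/t-\log(t-\frac12)$ is positive at $t=10.4$ and increasing from there on. Hence
\[
(r+\tfrac12)\log r\le0.24t^2-2=k-2\le m-2 .
\]
By Lemma \ref{coef}(v), $R_{m-1}\ge r$. The same display shows that $(1-1/r)^{k-1}\le e^{-(k-1)/r}\le1/r$. So at $\rho=r$ we have $z\ge1-1/r$, and the numerator of $G$ is at least $r$. It follows that
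\[
H(m,k)\ge G(r,k)\ge r\Big(1+\frac z{r+2.1}\Big)\ge r+\frac{r-1}{r+2.1}\ge t ,
\]
as required.
\end{proof}

The last lemma contains the singleton constraints for identical firms.\footnote{The induction step in Proposition 1 of Lekeas and Stamatopoulos (2011) passes from a coalition of size $s$ to one of size $s-1$, and so applies only for $s\ge2$. Lemma \ref{sigma} supplies the case $s=1$. We do not use their proposition.}

\begin{lemma}\label{sigma}
We have $\sigma_n\le\frac14$ if $n\le2$ or $n\ge11$, and $\frac14<\sigma_n\le\sigma_5<0.27$ if $3\le n\le10$.
\end{lemma}

\begin{proof}
Put $m=n-1$. Table \ref{tabW} covers $m\le13$. For $14\le m\le23$ we have $(W_m+1)^2\ge(R_m+1)^2>4(m+1)$, because $R_{14}>6.90$, $R_{15}>7.24$, $R_{16}>7.57$, $R_{18}>8.23$ and $R_{20}>8.86$. For $m\ge24$, Lemma \ref{single} gives $(W_m+1)^2\ge H(m,m)^2\ge m/0.24\ge4(m+1)$.
\end{proof}

We can now prove the main result. Let $\mu_\kappa=\max\{1,4\sigma_\kappa\}$.

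\begin{proposition}\label{main}
Consider the game $(N,v)$ with linear demand, uniform beliefs and arbitrary constant marginal costs. Let $\kappa$ be the number of viable firms.

(i) There is a vector $x\ge0$ with $x(N)=\mu_\kappa v(N)$ and $x(S)\ge v(S)$ for all $S$. In particular, the core is non-empty if $\kappa\ge11$ or $\kappa\le2$.

(ii) For the market that consists of $\kappa$ identical firms, $\mu_\kappa$ cannot be replaced by a smaller number.

(iii) For every $\kappa\in\{3,\dots,10\}$ and every $n\ge\kappa$, some market with $n$ firms, $\kappa$ of them viable, has an empty core.
\end{proposition}

\begin{proof}
Steps 1 to 4 prove (i), whose last sentence then follows from Lemma \ref{sigma}. By homogeneity we may take $b_1=1$.

\step{Step 1: removing the non-viable firms.} Let $N'=\{1,\dots,\kappa\}$. If a non-empty $S$ does not meet $N'$, Lemma \ref{mono}(ii) gives $v(S)\le q(b_{\kappa+1},N')^2=0$. Otherwise $b_S=b_{S\cap N'}$, and the same lemma shows that $v(S)$ is at most the worth of $S\cap N'$ in the market $N'$. That market has the same monopoly profit, and all its firms are viable. A vector that satisfies (i) for $N'$, extended by zeros, therefore satisfies (i) for $N$. So assume that $n=\kappa$, and put $\beta=\max\{\frac14,\sigma_n\}$.

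\step{Step 2: reduction to two cost levels.} For $1\le k<n$ let $D_k=w_{n-1}(k)$. Let $b^k$ be the vector whose first $k$ coordinates are $1$ and whose other coordinates are $1-1/D_k$. Let $b^n=(1,\dots,1)$, and put
\[
\lambda_k=D_k(b_k-b_{k+1})\ge0\quad(k<n),\qquad \lambda_n=1-\sum_{k<n}\lambda_k .
\]
Then $b=\sum_k\lambda_kb^k$, since both sides have the same first coordinate and the same successive differences.

Let $k<n$. Suppose that $S$ has $m$ outsiders and contains $i$ of the first $k$ firms. Substitution in the definition of $L_S$ gives
\begin{align}
L_S(b^k)&=\frac{1-w_m(k)/D_k}{W_m+1} &&\text{if } i=0,\label{L0}\\
L_S(b^k)&=\frac{1+\big(W_m-w_m(k-i)\big)/D_k}{W_m+1} &&\text{if } i\ge1.\label{L1}
\end{align}
Also $L_S(b^n)=1/(W_m+1)$. By (\ref{L0}), $L_{\{n\}}(b^k)=0$ for all $k<n$, so $L_{\{n\}}(b)=\lambda_n/(W_{n-1}+1)$. Firm $n$ is viable, so Lemma \ref{linear} shows that $\lambda_n>0$. The $\lambda_k$ are thus probabilities, and by convexity
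\[
v(S)\le L_S(b)^2\le\sum_{k=1}^n\lambda_k\,L_S(b^k)^2 .
\]
It now suffices to find, for each $k$, a vector $x^k\ge0$ with
\begin{equation}\label{goal}
x^k(N)=\beta\qquad\text{and}\qquad x^k(S)\ge L_S(b^k)^2\quad\text{for all } S\ne\emptyset .
\end{equation}
Indeed, $x=\sum_k\lambda_kx^k$ then satisfies (i). Since $L_N(b^k)=\frac12$, only coalitions $S\ne N$ have to be checked. We shall use the following consequence of Lemma \ref{sigma}: for $l\ge1$ and $i\ge2$,
\begin{equation}\label{pairs}
\frac1{(W_l+1)^2}\le\frac{0.27}{l+1}\le\frac{0.48}{l+2}\le\frac{0.24\,i}{l+i}.
\end{equation}

\step{Step 3: $k=n$ and $k=1$.} Let $x^n$ give $\beta/n$ to every firm. Then (\ref{goal}) holds for singletons because $\beta\ge\sigma_n$, and for the other coalitions by (\ref{pairs}). If $n>1$, let $x^1$ give all of $\beta$ to firm 1. Since $D_1=2$, equations (\ref{L0}) and (\ref{L1}) give $L_S(b^1)=\frac12$ if $1\in S$, and $L_S(b^1)=0$ otherwise. So (\ref{goal}) holds again.

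\step{Step 4: $2\le k<n$.} Let $x^k$ give $(\beta-0.01)/k\ge0.24/k$ to each of the first $k$ firms, and $0.01/(n-k)$ to each of the others. Let $S$ contain $i$ firms of the first group and $j$ of the second, so that $m=n-i-j\ge1$. Write $L=L_S(b^k)$ and $D=D_k$. By Lemma \ref{coef}(i), $D\ge W_k\ge W_2=12/5$.

\step{Case $i=0$.} Put $w=w_m(k)$, $\varphi=k+1-w$ and $\theta=j/(n-1)$. Parts (i) and (iv) of Lemma \ref{coef}, with $m'=n-1$, give $0\le D-w\le\theta\varphi$. Hence
\[
\Big(1-\frac wD\Big)^2\le\Big(\frac{\theta\varphi}{w+\theta\varphi}\Big)^2\le\frac{\theta\varphi}{4w}.
\]
Let $W=W_k$. We have $w\ge W$, $W_m\ge W$ and $k+1\le0.27(W+1)^2$. So (\ref{L0}) yields
\[
L^2\le\frac\theta4\Big(\frac{0.27}W-\frac1{(W+1)^2}\Big)\le0.01\,\theta\le\frac{0.01\,j}{n-k}=x^k(S).
\]
The second inequality is equivalent to $(0.27-0.04W)(W+1)\le W/(W+1)$. This holds because the left side never exceeds $0.61$ and the right side is at least $2/3$.

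\step{Case $i=1$.} We need $kL^2\le\beta-0.01+0.01\,kj/(n-k)$. If $m=k-1$, then $j=n-k$ and $kL^2=\sigma_k$. This is at most $0.24+0.01k$, since $\sigma_2=2/9$ and $\sigma_k<0.27$.

If $m\ge k$, then $D\ge w_m(k)$, so (\ref{L1}) gives $0<L\le1/H(m,k)$. Thus $kL^2\le F(m,k)$. For $m\ge10$, Lemma \ref{single} bounds this by $0.24$. For $m\le9$ and $j=0$ we have $n=m+1$, and the lemma gives the bound $\sigma_n-0.01$. For $m\le9$ and $j\ge1$ we have
\[
\frac j{n-k}=\frac j{j+m+1-k}\ge\frac1{m+2-k},
\]
and the last inequality of the lemma applies.

\step{Case $2\le i<k$.} Let $l=k-i$. By (\ref{L1}), $L$ is a weighted average:
\begin{equation}\label{avg}
L=\frac{w_m(l)+1}{W_m+1}\cdot\frac1{w_m(l)+1}+\frac{W_m-w_m(l)}{W_m+1}\cdot\frac1D .
\end{equation}
Hence $L^2\le\max\{(W_l+1)^{-2},W_k^{-2}\}$. The first term is at most $0.24\,i/k$ by (\ref{pairs}). So is the second, because $k/W_k^2\le0.48$. For $k=2,3$ this follows from Table \ref{tabW}. For $k\ge4$ we have $W_k\ge3$, and so $k/W_k^2\le\sigma_{k+1}(1+1/W_k)^2\le0.27\cdot16/9=0.48$.

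\step{Case $i=k$.} Now (\ref{avg}) holds with $l=0$. It averages $\frac12$ and $1/D\le\frac5{12}$, with weight $2/(W_m+1)\le\frac23$ on $\frac12$. So $L^2\le(17/36)^2<0.24\le x^k(S)$. This completes the proof of (i).

\step{Step 5: proof of (ii) and (iii).} Take $\kappa$ firms with $b_i=1$. By (\ref{sym}) all of them are viable, and the singleton constraints add up to $x(N)\ge\sigma_\kappa=4\sigma_\kappa v(N)$. Together with $x(N)\ge v(N)$ this proves (ii).

For (iii), add to this market a set $Y$ of $n-\kappa$ firms with $b_i=\frac13$. None of them is viable, because every partition of the first $\kappa$ firms has $Q_\pi(0)\ge\frac12$. They also produce nothing against the monopoly output $\frac12$, so $v(N\setminus Y)=\frac14=v(N)$. A core allocation is non-negative, and must therefore give zero to all of $Y$. For $i\le\kappa$, equation (\ref{sym}) gives $v(\{i\}\cup Y)=\sigma_\kappa/\kappa$. Hence $x_i\ge\sigma_\kappa/\kappa$, and so $x(N)\ge\sigma_\kappa>\frac14$, a contradiction.
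\end{proof}

The last example shows why the total number of firms is the wrong count. A firm that cannot compete receives nothing in the core. A deviator can then recruit all such firms for free, and the market it faces is small again.

The first corollary gives two simple sufficient conditions for stability. It also bounds the cost of stability in the sense of Bachrach et al.\ (2018), that is, the least subsidy to the grand coalition that makes the core non-empty.

\begin{corollary}\label{simple}
(i) The core of $(N,v)$ is non-empty if at least eleven firms produce in the non-cooperative Cournot equilibrium. It is also non-empty if $n\ge11$ and $a-c_{11}\ge0.824\,(a-c_1)$.

(ii) For all $n$ and all costs, the cost of stability of $(N,v)$ is at most $\frac{6631}{85849}\,v(N)<0.0773\,v(N)$. Five identical firms attain the bound.
\end{corollary}

\begin{proof}
(i) Let $\pi$ be a partition of $\{1,\dots,10\}$. The Cournot output $Q^*$ solves $Q=\sum_{i\in N}(b_i-Q)^+$, so $Q_\pi(0)\le Q^*$. Under the first condition $b_{11}>Q^*$, and firm 11 is viable. We also have $Q_\pi(0)\le b_1|\pi|/(|\pi|+1)$. Hence $\E\,Q_\pi(0)\le(1-1/W_{10})b_1<0.824\,b_1$, and firm 11 is viable under the second condition too.

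(ii) By Lemma \ref{sigma}, $\mu_\kappa\le\mu_5$. Since $W_4=225/68$, we have $\mu_5=92480/85849$. Now use parts (i) and (ii) of Proposition \ref{main}.
\end{proof}

\subsection{Relation with the $\gamma$ core}

For identical firms, Lekeas and Stamatopoulos (2011) showed that the core under uniform beliefs lies in the $\gamma$ core. In their 2014 paper they ordered cores by stochastic dominance of beliefs. Lemma \ref{mono} carries both comparisons over to linear markets with unequal costs.

Let $C_f$ be the core of $(N,v)$. For beliefs $g=(g_S)_S$, define $v_g$ by (\ref{foc}) and (\ref{worth}), with the expectation taken under $g_S$. Let $C_g$ be the core of $(N,v_g)$.

\begin{corollary}
Suppose that every $g_S$ is count-based and dominates the uniform distribution. Then $C_f\subseteq C_g$. In particular $C_g\ne\emptyset$ if at least eleven firms are viable under uniform beliefs.
\end{corollary}

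\begin{proof}
Lemma \ref{mono}(i) gives $v_g(S)\le v(S)$ for all $S$, and $v_g(N)=v(N)$.
\end{proof}

The $\gamma$ conjecture puts probability one on the partition into singletons. It is count-based and dominates the uniform distribution. So the core allocations constructed in Proposition \ref{main} also belong to the $\gamma$ core.

\section{Conclusions}

In a linear Cournot market with uniform beliefs, the threshold of eleven firms survives arbitrary differences in constant marginal costs, provided that only viable firms are counted. For a given number of viable firms, cost differences never raise the relative subsidy that full cooperation requires above its value for that many identical firms.

The argument relies on linear demand through Lemma \ref{linear}, and it does not cover the logit beliefs or the non-linear demand functions of Lekeas and Stamatopoulos (2014). We leave open whether a similar reduction to two cost levels works in those settings, or under capacity constraints.

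\section*{References}

\begin{enumerate}
\item Abe, T. (2019). Cartel formation in Cournot competition with asymmetric costs: a partition function approach. WINPEC Working Paper E1911, Waseda University.
\item Asai, N., I. Kubo and H.-H. Kuo (2000). Bell numbers, log-concavity, and log-convexity. Acta Applicandae Mathematicae, 63, 79--87.
\item Bachrach, Y., E. Elkind, E. Malizia, R. Meir, D. Pasechnik, J. S. Rosenschein, J. Rothe and M. Zuckerman (2018). Bounds on the cost of stabilizing a cooperative game. Journal of Artificial Intelligence Research, 63, 987--1023.
\item Chan, J. (2024). Implementations of cooperative games under non-cooperative solution concepts. arXiv:2402.14952.
\item Chander, P. and H. Tulkens (1997). The core of an economy with multilateral environmental externalities. International Journal of Game Theory, 26, 379--401.
\item Lardon, A. (2012). The $\gamma$-core in Cournot oligopoly TU-games with capacity constraints. Theory and Decision, 72, 387--411.
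\item Lekeas, P. and G. Stamatopoulos (2011). Cooperative oligopoly games: a probabilistic approach. arXiv:1107.3197.
\item Lekeas, P. and G. Stamatopoulos (2014). Cooperative oligopoly games with boundedly rational firms. Annals of Operations Research, 223, 255--272.
\item Lekeas, P. and G. Stamatopoulos (2026). Partition function form games with probabilistic beliefs. arXiv:2605.01521.
\item Rajan, R. (1989). Endogenous coalition formation in cooperative oligopolies. International Economic Review, 30, 863--876.
\item Stam, A. J. (1983). Generation of a random partition of a finite set by an urn model. Journal of Combinatorial Theory, Series A, 35, 231--240.
\item Stamatopoulos, G. (2018). On the $\gamma$-core of asymmetric aggregative games. MPRA Paper 88722.
\item Stamatopoulos, G. (2019). Cooperative games with externalities and probabilistic coalitional beliefs. MPRA Paper 92862.
\item Zhao, J. (1999). A $\beta$-core existence result and its application to oligopoly markets. Games and Economic Behavior, 27, 153--168.
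\end{enumerate}

\section*{Appendix}

Tables \ref{tabW} and \ref{tabF} are obtained from the Stirling numbers and formula (\ref{delta}), and are rounded to four decimals. The closest comparison between them in Lemma \ref{single} is $F(9,9)<0.24234<0.24238<\sigma_{10}-0.01$.

In each row of Table \ref{tabG} we have $\rho<R_{m_0-1}$. By Steps 1 and 2 in the proof of Lemma \ref{single}, the last entry of the row is a lower bound on $0.24\,H(m,k)^2$ whenever $m\ge m_0$ and $k_0\le k\le m$.

\begin{table}[h]
\centering\small
\begin{tabular}{|r|r|r||r|r|r|}
\hline
$m$&$W_m$&$\sigma_{m+1}$&$m$&$W_m$&$\sigma_{m+1}$\\
\hline
0&1.0000&0.2500&7&4.5391&0.2607\\
1&2.0000&0.2222&8&4.9219&0.2566\\
2&2.4000&0.2595&9&5.2946&0.2524\\
3&2.8571&0.2689&10&5.6585&0.2481\\
4&3.3088&0.2693&11&6.0147&0.2439\\
5&3.7365&0.2674&12&6.3641&0.2397\\
6&4.1449&0.2645&13&6.7073&0.2357\\
\hline
\end{tabular}
\caption{the numbers $W_m$ and $\sigma_{m+1}$.}
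\label{tabW}
\end{table}

\begin{table}[h]
\centering\small
\begin{tabular}{|r|rrrrrrrrr|}
\hline
$m\backslash k$&2&3&4&5&6&7&8&9&10\\
\hline
2&.2355&&&&&&&&\\
3&.2412&.2514&&&&&&&\\
4&.2426&.2443&.2539&&&&&&\\
5&.2425&.2392&.2435&.2534&&&&&\\
6&.2420&.2354&.2358&.2418&.2517&&&&\\
7&.2414&.2323&.2299&.2327&.2394&.2490&&&\\
8&.2408&.2297&.2250&.2255&.2297&.2367&.2458&&\\
9&.2401&.2275&.2209&.2195&.2217&.2266&.2336&.2423&\\
10&.2395&.2255&.2175&.2144&.2150&.2182&.2235&.2305&.2387\\
\hline
\end{tabular}
\caption{the numbers $F(m,k)$ for $2\le k\le m\le10$.}
\label{tabF}
\end{table}

\begin{table}[h]
\centering\small
\begin{tabular}{|r|r|r|r||r|r|r|r|}
\hline
$k_0$&$m_0$&$\rho$&$0.24\,G(\rho,k_0)^2$&$k_0$&$m_0$&$\rho$&$0.24\,G(\rho,k_0)^2$\\
\hline
2&11&5.48&2.0003&12&13&6.20&12.40\\
3&11&5.48&3.18&13&14&6.56&13.67\\
4&11&5.48&4.41&14&14&6.56&14.22\\
5&11&5.48&5.60&15&15&6.90&15.49\\
6&11&5.48&6.70&16&16&7.24&16.80\\
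7&11&5.48&7.70&17&17&7.57&18.14\\
8&11&5.48&8.59&19&19&8.23&20.95\\
9&11&5.48&9.36&21&21&8.86&23.85\\
10&11&5.48&10.02&24&21&8.86&25.13\\
11&12&5.85&11.20&&&&\\
\hline
\end{tabular}
\caption{the bounds used in Step 3 of Lemma \ref{single}, rounded down.}
\label{tabG}
\end{table}

\end{document}
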